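\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts,mathtools,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\diff{\,\mathrm{d}}
\def\full{\mathrm{full}}
\def\loc{\mathrm{loc}}
\def\ws{\mathrm{ws}}

\begin{document}
\title{Replacing queue length information in polling models by forced idle times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound what the server of a polling model loses by seeing only the queue it is visiting.
Arrivals are Poisson, message lengths have finite second moments and are unknown before service, and each station is served in order of arrival without preemption.
The number $N$ of stations, the routing graph, the switchover time distributions and the load $\rho_0<1$ are arbitrary.
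Every strategy that sees all queues and has finite mean workload $\bar V$ can be imitated by a server that sees only its present queue but has a clock and a memory.
The load-weighted mean delays increase by at most a universal constant times $\sqrt{\kappa(\bar V+\kappa)}$.
Here $\kappa$ is the sum of the mean message lengths times a factor that exceeds neither $\frac1{1-\rho_0}$ nor $1+N\log\frac1{1-\rho_0}$.
For the mean average queueing delay, a wait-and-see strategy achieves this bound.
Examples with light load and free routing attain its order, and an example with two stations shows that memory is needed.
\end{abstract}

\section{Introduction}
\subsection{Model}
One server attends $N\ge1$ stations, as in the polling models of Takagi~\cite{takagi}.
Messages reach station~$i$ according to a Poisson process $A_i$ of rate $\lambda_i>0$.
Their lengths are positive and i.i.d., with mean $b_i$ and finite second moment $b_i^{(2)}$.
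At each station they are served in order of arrival and without interruption.
We write
$$
\rho_i\coloneqq\lambda_ib_i,\quad \rho_0\coloneqq\sum_i\rho_i,\quad \omega\coloneqq1-\rho_0,\quad b_0\coloneqq\sum_ib_i,\quad \sigma^2\coloneqq\sum_i\lambda_ib_i^{(2)}
$$
and assume $\omega>0$.

The server moves along the edges of a directed graph on the stations.
A directed cycle gives the model of Aurzada and Schwinn~\cite{as}, and the complete graph gives free routing.
The switchover times along each edge are i.i.d.\ with an arbitrary distribution on $[0,\infty)$.
All arrival processes, lengths and switchover times are independent.
The system starts empty, with the server at station~$1$.

Let $Q_i(t)$ be the number of messages waiting at station~$i$, not counting one in service.
Let $V(t)$ be the total workload, including the residual service time.
For a non-negative process $X$ put
$$
\langle X\rangle\coloneqq\limsup_{T\to\infty}\frac1T\int_0^T\E X(t)\diff t ,
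$$
and define
$$
D_i\coloneqq\frac{\langle Q_i\rangle}{\lambda_i},\qquad
\bar D\coloneqq\frac1{\rho_0}\Big\langle\sum_ib_iQ_i\Big\rangle,\qquad
\bar V\coloneqq\langle V\rangle .
$$
In steady state, Little's law identifies $D_i$ with the mean delay at station~$i$ and $\bar D$ with the mean average queueing delay $\sum_i\rho_iD_i/\rho_0$ of~\cite{as}.

Wait-and-see strategies were designed for a server that cannot observe the other queues.
Our goal is to compare such a server with one that observes them all.

\subsection{Strategies}
Whenever the server is neither serving nor switching, it may begin a service, begin a switchover or stay idle.
A strategy may use the parameters of the model and independent randomisation.
It has no knowledge of the future, and it learns the length of a service or switchover only when this ends.
It takes finitely many actions in bounded time.
We distinguish four nested classes.
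\begin{itemize}
\item A \textbf{full-information} strategy sees every arrival at every station when it occurs.
\item A \textbf{local} strategy sees only the number of messages at its present station, and no queue at all while switching. It has a clock and remembers its past.
\item A \textbf{wait-and-see} strategy is a local strategy that neither idles at a non-empty station nor leaves one.
\item A \textbf{memoryless} strategy is a wait-and-see strategy whose behaviour during a visit depends only on the station and on what has happened there since the server arrived. This is the class considered in~\cite{abs,as}, and it contains Strategies~I--IV of~\cite{as}.
\end{itemize}
The infima of $\bar D$ over the first three classes are denoted by $\bar D^{\full}\le\bar D^{\loc}\le\bar D^{\ws}$.
The infimum of $\bar V$ over the first class is $\bar V^{\full}$.

\subsection{Overview of contents}
We prove the following results.
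\begin{itemize}
\item Every full-information strategy with finite mean workload has a local imitation whose loss is of square-root order, at all stations simultaneously. The bound depends on the graph and the switchover times only through that workload (Theorem~\ref{thm:main}).
\item For $\bar D$, the imitation can be a wait-and-see strategy. For fixed $N$ and message length distributions, its relative loss vanishes in heavy traffic, uniformly in the graph and the switchover times (Theorem~\ref{thm:ws}).
\item The order of the bound is attained by models with light load and free routing (Theorem~\ref{thm:sharp}).
\item Memoryless strategies can lose a constant factor, however long the queues are (Theorem~\ref{thm:memory}).
\end{itemize}
The statements are in Section~\ref{sec:results} and all proofs are in Section~\ref{sec:proofs}.

\subsection{Related work}
Forced idle times in polling models were studied in~\cite{cooper,pekoz,bsy}.
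Aurzada, Beck and Scheutzow~\cite{abs} analyse fixed waiting credits in asymmetric cyclic models.
Aurzada and Schwinn~\cite{as} treat three further timer strategies and determine, for two stations, when these beat exhaustive service.
Neither paper makes a comparison with servers that see the other queues.

Much of the work on optimal control assumes full information, for instance~\cite{hofri,rw}.
Liu, Nain and Towsley~\cite{lnt} also treat partial information, with optimal routing rules for symmetric systems.
Bertsimas and Xu~\cite{bx} give separate lower bounds for static and dynamic strategies.
The closest result for asymmetric models that we know is due to Hu, Dong and Perry~\cite{hdp}.
They show that the binomial-exhaustive policy, which is local, is asymptotically optimal within a class of non-idling controls.
There the polling table and the load are fixed, and the switchover times grow and become deterministic after scaling.
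Theorem~\ref{thm:main} needs none of these restrictions and is not asymptotic.
Unlike~\cite{hdp}, it is limited to Lipschitz costs and does not identify an optimal strategy.

The idea of running the desired strategy in a simulated system fed by old arrivals is due to Liu and Modiano~\cite{lm}.
They consider wireless networks with a fixed observation delay, and their loss is linear in that delay.
In a polling model the observation delay is an intervisit time.
It is unbounded and depends on the strategy, and a loss linear in it would be as large as the cost itself.
Safety stocks for tracking a target are familiar from discrete-review policies~\cite{maglaras}.
The path comparison in Section~\ref{sec:ws} follows~\cite{lsb,lnt}.
Our four-station example is an instance of the maintenance problem of~\cite{agh}, and the threshold rule in the two-station example is of the type found in~\cite{on}.

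\section{Results}\label{sec:results}
Throughout, $C$ denotes a universal constant whose value may change between occurrences.
We set
$$
\kappa\coloneqq b_0\Big(1+\sum_{i=1}^N\log\Big(1+\frac{\rho_i}{\omega}\Big)\Big).
$$
The inequalities $\log(1+x)\le x$ and $\omega+\rho_i\le1$ give
\begin{equation}\label{eq:kappa}
b_0\le\kappa\le b_0\min\Big\{\frac1\omega,\;1+N\log\frac1\omega\Big\}.
\end{equation}

\subsection{Basic theorems}
Let $\mathcal C$ be the set of cost functions $\varphi:\mathbb N_0^N\to[0,\infty)$ with $\varphi(0)=0$ and
$$
\varphi(y)-\varphi(x)\le\sum_ib_i(y_i-x_i)^+\quad\text{for all }x,y .
$$
It contains $\sum_ic_ib_ix_i$ for all weights $c_i\in[0,1]$, as well as tail costs such as $b_i(x_i-k)^+$.

\begin{thm}\label{thm:main}
Let $\pi$ be a full-information strategy with queue lengths $Q$ and mean workload $\bar V<\infty$.
There is a local strategy whose queue lengths $Q^\circ$ satisfy
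$$
\langle\varphi(Q^\circ)\rangle\le\langle\varphi(Q)\rangle+C\sqrt{\kappa(\bar V+\kappa)}\quad\text{for all }\varphi\in\mathcal C .
$$
Up to any time, it makes on average no more switchovers along any edge than $\pi$.
\end{thm}

Thus a single local strategy matches every $\rho_iD_i$ up to the stated error, and it does not increase set-up costs.
The error is small compared with $\bar V$ as soon as $\bar V$ is large compared with $\kappa$.
At moderate load, this means that the stations hold many messages on average.

The strategy of Theorem~\ref{thm:main} may leave messages behind or idle in front of them.
For the cost $\bar D$ this is unnecessary.

\begin{thm}\label{thm:ws}
If $\bar D^{\full}<\infty$, then
$$
\bar D^{\ws}=\bar D^{\loc}\le\bar D^{\full}+\frac C{\rho_0}\sqrt{\kappa(\bar V^{\full}+\kappa)} .
$$
In particular, for fixed $N$ and fixed message length distributions,
$$
\frac{\bar D^{\ws}}{\bar D^{\full}}=1+O\Big(\sqrt{(1-\rho_0)\log\tfrac1{1-\rho_0}}\Big)\quad\text{as }\rho_0\to1,
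$$
uniformly over all arrival rates, graphs and switchover time distributions with $\bar D^{\full}<\infty$.
\end{thm}

The wait-and-see strategy in the proof resembles Strategy~II of~\cite{as}.
The server stays at a station until a deadline has passed and the queue is empty.
The deadline now comes from a simulation driven by the server's past observations.

\subsection{Is it worth looking, and is it worth remembering?}
The error in Theorem~\ref{thm:main} has the order of $\sqrt{\kappa\bar V}+\kappa$.
Neither term can be dropped.

\begin{thm}\label{thm:sharp}
There is a $c>0$ with the following property.
For every $M$, each of the conditions
\begin{itemize}
\item[(a)] $N=4$ and $\bar V^{\full}\ge M\kappa$,
\item[(b)] $\bar V^{\full}\le\kappa/M$
\end{itemize}
is met by a model with $\rho_0\le\frac12$, a complete graph and deterministic switchover times in which
$$
\rho_0\big(\bar D^{\loc}-\bar D^{\full}\big)\ge c\sqrt{\kappa(\bar V^{\full}+\kappa)} .
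$$
\end{thm}

Memoryless strategies are subject to two restrictions: they do not see the other queues, and they forget earlier visits.
By Theorem~\ref{thm:ws}, the first is negligible when $\bar V^{\full}/\kappa$ is large.
The second is not.

\begin{thm}\label{thm:memory}
There is a $c>0$ with the following property.
Consider two stations with the same arrival rate $n$, messages of deterministic length $b$, and exponential switchover times with mean one.
For every $n$ and all sufficiently small $b$, every memoryless strategy that has a steady state with finite mean cycle time satisfies $\bar D\ge(1+c)\bar D^{\ws}$ in that steady state.
\end{thm}

\begin{rem}
We do not know whether the logarithms in $\kappa$ are needed in heavy traffic.
We also do not claim that the square root is sharp for a fixed cyclic route, since Theorem~\ref{thm:sharp} uses the freedom to choose the next station.
\end{rem}

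\section{Proofs}\label{sec:proofs}
Theorem~\ref{thm:main} is proved in two steps.
First we modify $\pi$ so that it copes with slightly higher arrival rates.
Then a local server simulates this busier system and copies its actions.
The surplus of simulated arrivals keeps the real queues close to the simulated ones.
In heavy traffic the surplus must be much smaller than $\omega$, which leaves too little room for an independent simulation.
The simulation therefore replays real arrivals after the server has discovered them.

\subsection{Preparations}
For a process $X$ we write $X(s,t]\coloneqq X(t)-X(s)$.
Every strategy with $\bar D<\infty$ satisfies
\begin{equation}\label{eq:work}
\bar V=\rho_0\bar D+\frac{\sigma^2}2\qquad\text{and}\qquad\bar V\ge\frac{\sigma^2}{2\omega}.
\end{equation}
Indeed, the waiting messages carry mean work $\sum_ib_i\E Q_i(t)$, because no decision has depended on their lengths.
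A message of length $S$ contributes $S^2/2$ to the integral of the residual service time.
This integral over $[0,T]$ has mean at most $\sigma^2T/2$, so $\bar V<\infty$.
As $V$ falls at most at unit rate, it follows that $\E V(T)=o(T)$.
Hence all but $o(T)$ of the messages arriving by time $T$ are completed by then, and the mean of the integral is $\sigma^2T/2-o(T)$.
The inequality in~\eqref{eq:work} is the Pollaczek--Khinchine formula, since $V$ dominates the workload of the M/G/1 queue with the same input.

We use Kingman's bound~\cite{kingman} in the following form.
If a L\'evy process $X$ has mean $-m<0$ and variance $s^2$ per unit time, then
\begin{equation}\label{eq:kingman}
\E\sup_{t\ge0}X(t)\le\frac{s^2}{2m}.
\end{equation}

Let $\theta_i(t)$ be the last time in $[0,t]$ at which the server was at station~$i$, or $0$ if there is none.
We call $a_i(t)\coloneqq t-\theta_i(t)$ the \emph{age} of station~$i$.

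\begin{lem}\label{lem:stamps}
Every local strategy satisfies $\E Q_i(t)\ge\lambda_i\E a_i(t)$.
Now suppose that the server is also told the arrival times of the messages at its present station.
Every such strategy can be replaced by a local one with the same law of the server's actions and, for each $t$, the same law of $Q(t)$.
The wait-and-see property is preserved.
\end{lem}
\begin{proof}
Decisions taken during an absence from station~$i$ do not depend on the arrivals there during that absence.
Given the server's record at time $t$, the arrivals at the stations~$i$ in $(\theta_i(t),t]$ therefore form independent Poisson processes.
Moreover, $Q_i(t)$ is a recorded number plus the number of these arrivals.
This proves the inequality.

On returning to a station, a local server can count the arrivals that it missed.
Given their number, their times are independent and uniform on the interval of absence.
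Let the server draw such times itself and record them in place of the true ones.
The record keeps its law, and hence so do the actions and $Q(t)$.
\end{proof}

\begin{lem}\label{lem:poisson}
Let $M$ be a compensated Poisson process of unit rate on $\mathbb R$, let $\delta,\beta\in(0,1]$, and put $g(x)\coloneqq\sup_y\big(|M(y)-M(x)|-\delta|y-x|\big)$.
Then, for every $x_0$,
$$
\E\sup_{x\le x_0}\big(g(x)-\beta\delta(x_0-x)\big)\le\frac C\delta\log\frac2\beta .
$$
\end{lem}
\begin{proof}
We have $e^{\pm\delta}-1\mp\delta\le\delta^2$.
Exponential supermartingales, for both signs and both directions of time, give $\P(g(x)>z)\le4e^{-\delta z}$.
Put $x_k\coloneqq x_0-k\delta^{-2}$.
For $x\in[x_{k+1},x_k]$, the triangle inequality gives $g(x)\le2g(x_k)+2/\delta$.
So the supremum exceeds $(2+z)/\delta$ with probability at most
$$
\sum_{k\ge0}4e^{-(z+\beta k)/2}\le\frac{12}\beta e^{-z/2}.
$$
Integrating the minimum of this bound and $1$ over $z\ge0$ proves the claim.
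\end{proof}

\subsection{Absorbing extra traffic}
\begin{prop}\label{prop:extra}
Let $0<\eps\le\frac12$, and let $0<\eta_i\le\eps$ satisfy $\sum_i\eta_i\rho_i\le\eps\omega$.
Let $\pi$ be as in Theorem~\ref{thm:main}.
In the model with arrival rates $\lambda_i'\coloneqq(1+\eta_i)\lambda_i$, there is a full-information strategy $\pi'$ whose queue lengths $Q'$ satisfy
$$
\langle\varphi(Q')\rangle\le\langle\varphi(Q)\rangle+C\eps(\bar V+b_0)\quad\text{for all }\varphi\in\mathcal C .
$$
Up to any time, it makes on average no more switchovers along any edge than $\pi$.
\end{prop}

Primes will always refer to this model.
With $e_0\coloneqq\sum_i\eta_i\rho_i$, we have
$$
\omega'\ge\omega/2,\qquad e_0\le2\eps\omega',\qquad\rho_i'\le\tfrac32\rho_i,\qquad\sigma'^2\le\tfrac32\sigma^2 .
$$

\begin{proof}
\emph{The strategy.}
The server keeps a clock $u$, which runs except during \emph{pauses}.
While it runs, each arrival at station~$i$ is coloured red with probability $\eta_i/(1+\eta_i)$ and blue otherwise.
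All arrivals during pauses are red.
The server applies $\pi$ to the blue messages, measuring time by $u$.
Whenever $\pi$ decides to start a blue message, the server first pauses the clock and serves all red messages ahead of it in the queue.

We may construct this system from three independent sources: the original model under $\pi$ in clock time, red input of rates $\eta_i\lambda_i$ in clock time, and red input of rates $\lambda_i'$ in accumulated pause time.
Let $\mathcal B$ be the $\sigma$-field of the first source.
The symbols $A_i$, $Q$ and $V$ refer to this source.
The claim on switchovers holds because the clock never runs ahead of real time.

\emph{Conditional means.}
Let $u_1<u_2<\dots$ be the clock times of the blue service starts.
Let $p_m$ be the conditional mean, given $\mathcal B$, of the length of the pause at $u_m$, and let $p$ be the measure with mass $p_m$ at $u_m$.
The \emph{stamp} of a message is the clock reading at its arrival.
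A red message is served in the pause before the first blue message at its station that has a strictly larger stamp.
By Wald's identity, the red work at station~$i$ with stamps in a $\mathcal B$-measurable interval $J$ has conditional mean
\begin{equation}\label{eq:redmean}
\eta_i\rho_i|J|+\rho_i'\,p(J).
\end{equation}
Each $p_m$ is of this form and involves only earlier pauses, so it is finite.
The red work present at clock time $u$, after any pause at $u$, thus has conditional mean
$$
Y(u)=e_0u-\omega'p([0,u])\ge0 .
$$
In particular, $p([0,T])\le2\eps T$.

\emph{Blocks.}
Fix $T$ and a station~$i$.
Put $\tau_0\coloneqq0$, and let $\tau_{k+1}$ be the clock time at which the first blue message at~$i$ with stamp larger than $\tau_k$ starts service.
Define
$$
J_k^i\coloneqq[\tau_k,\tau_{k+1})\cap[0,T),\qquad n_k^i\coloneqq A_i(\tau_k\wedge T,\tau_{k+1}\wedge T],
$$
with $J^i_{-1}\coloneqq\emptyset$ and $n^i_{-1}\coloneqq0$.
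Service in order of arrival has three consequences at station~$i$.
\begin{itemize}
\item[(i)] Red messages with stamps at least $\tau_k$, and blue messages with stamps larger than $\tau_k$, are not served before clock time $\tau_{k+1}$.
\item[(ii)] While the clock runs through $J_k^i$, all waiting red messages have stamps in $J_{k-1}^i\cup J_k^i$.
\item[(iii)] During a pause at a clock time in $J_k^i$, at most $n_{k-1}^i+n_k^i$ blue messages are waiting.
\end{itemize}
We introduce
$$
U\coloneqq\sum_{i,k}\rho_i'|J_k^i|^2,\qquad P\coloneqq\sum_{i,k}\rho_i'\,p(J_k^i)^2,\qquad H\coloneqq\sum_{i,k}\frac{b_i}{\lambda_i}(n_k^i)^2,
$$
and $y\coloneqq\int_0^TY(u)\diff u$.

\emph{The main estimate.}
By (ii), \eqref{eq:redmean} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:yupper}
y\le2\eps U+2\sqrt{PU}.
\end{equation}
By (i), $Y(u_m)\ge\sum_i\rho_i'\,p(J^i\cap[0,u_m])$, where $J^i$ is the block of station~$i$ that contains $u_m$.
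Summing within each block gives
$$
\sum_{u_m<T}p_mY(u_m)\ge P/2 .
$$
On the other hand, $Y$ grows at rate $e_0$ and drops by $\omega'p_m$ at $u_m$.
Therefore
$$
0\le Y(T-)^2\le2e_0y-2\omega'\sum_{u_m<T}p_mY(u_m).
$$
The last two displays show that $P\le4\eps y$.
Inserting this into~\eqref{eq:yupper} yields
$$
y\le2\eps U+4\sqrt{\eps yU}\le10\eps U+y/2,
$$
so that
\begin{equation}\label{eq:key}
y\le20\eps U\qquad\text{and}\qquad P\le80\eps^2U .
\end{equation}

\emph{The size of the blocks.}
A blue arrival at station~$i$ at clock time $u\in(\tau_k,\tau_{k+1}]$ raises $(n_k^i)^2$ by $2j+1$, where $j$ counts the earlier arrivals in that interval.
By (i), $j\le Q_i(u-)$.
The compensation formula gives
$$
\E\sum_k(n_k^i)^2\le\lambda_i\int_0^T(2\E Q_i(u)+1)\diff u .
$$
The $\tau_k$ are stopping times, so we also have $\E\sum_k(n_k^i-\lambda_i|J_k^i|)^2=\lambda_iT$.
It follows that $\lambda_i\E\sum_k|J_k^i|^2\le4\int_0^T(\E Q_i(u)+1)\diff u$.
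With $K\coloneqq\int_0^T(\E V(u)+b_0)\diff u$, we obtain
\begin{equation}\label{eq:UH}
\E U\le6K\qquad\text{and}\qquad\E H\le2K .
\end{equation}

\emph{The cost.}
The real time interval $[0,T)$ lies in the period during which the clock shows less than $T$.
All integrals below are taken over this period.
Let $V^{\rm red}$ be the red workload.
Since $\varphi\in\mathcal C$,
$$
\E\int_0^T\varphi(Q'(t))\diff t\le\E\int_0^T\varphi(Q(u))\diff u+E_1+E_2+E_3 .
$$
Here $E_1$ is the expected integral of $V^{\rm red}$ over running time, $E_2$ is that of the blue waiting work over the pauses, and $E_3$ is that of $V^{\rm red}$ over the pauses.
By~\eqref{eq:key} and~\eqref{eq:UH}, we have $E_1=\E y\le C\eps K$.
By (iii) and the Cauchy--Schwarz inequality,
$$
E_2\le\E\sum_{i,k}b_i\,p(J_k^i)(n_{k-1}^i+n_k^i)\le2\sqrt{\E P\,\E H}\le C\eps K .
$$
The process $(V^{\rm red})^2$ has drift at most $2e_0V^{\rm red}+\eps\sigma^2$ while the clock runs, and drift $-2\omega'V^{\rm red}+\sigma'^2$ during pauses.
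It starts at zero and is non-negative.
Dynkin's formula, applied up to bounded times and followed by monotone convergence, gives
$$
2\omega'E_3\le2e_0E_1+\eps\sigma^2T+\sigma'^2\cdot2\eps T .
$$
Hence $E_3\le E_1+4\eps\sigma^2T/\omega\le E_1+8\eps\bar VT$ by~\eqref{eq:work}.
Dividing by $T$ and letting $T\to\infty$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We apply Proposition~\ref{prop:extra} with
$$
\eps\coloneqq\frac12\sqrt{\frac\kappa{\bar V+\kappa}},\qquad\eta_i\coloneqq\eps\min\Big\{1,\frac{b_i\omega}{b_0\rho_i}\Big\}.
$$
Taking $\varphi(x)=\sum_ib_ix_i$ there and using~\eqref{eq:work}, we find
\begin{equation}\label{eq:Vprime}
\bar V'+\frac{\sigma'^2}\omega\le C(\bar V+b_0).
\end{equation}
By Lemma~\ref{lem:stamps}, we may assume that at time $t$ the server knows all arrival times at station~$i$ in $[0,\theta_i(t)]$.

\subsubsection{The shadow system}
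The server simulates a \emph{shadow system} under $\pi'$, with arrival processes $A_i'$ that are defined below.
It makes the same switchovers as the shadow server, at the same times.
Suppose that the shadow server starts a service at station~$i$.
If a real message is waiting there, the real server starts it, and the shadow service is given the same length.
Otherwise the real server draws a length from the distribution at station~$i$ and idles for that long.
The choice between these cases is made before the length is known.
We may thus take the shadow service times to be i.i.d.\ sequences that are independent of everything else, and let the real services inherit their lengths from them.

Let $s$ be the last time in $[0,t]$ at which a shadow service at station~$i$ began with no real message waiting, or $0$ if there is none.
Then $Q_i^\circ(s)=0$, and both systems start equally many services at station~$i$ in $(s,t]$.
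Consequently,
\begin{equation}\label{eq:Z}
Q_i^\circ(t)\le Q_i'(t)+Z_i(t),\qquad Z_i(t)\coloneqq\sup_{0\le s\le t}\big(A_i(s,t]-A_i'(s,t]\big).
\end{equation}

Call station~$i$ \emph{light} if $\rho_i<6\omega$ and \emph{heavy} otherwise.
At a light station, $A_i'$ is an independent Poisson process of rate $\lambda_i'$ that the server generates itself.

At a heavy station we omit the index~$i$ where possible, and put
$$
\beta\coloneqq\frac{6\omega}{\rho_i}\le1,\qquad\mu\coloneqq\frac\lambda{1+\beta}.
$$
By independent marking, the server splits $A$ into Poisson processes $A^1$ and $A^2$ of rates $\mu$ and $\beta\mu$.
It also generates an independent Poisson process $A^3$ of unit rate.
It replays $A^1$ by means of the pointer
$$
\psi(t)\coloneqq\inf_{0\le s\le t}\big(\theta(s)+(1+\beta)(t-s)\big)\le\theta(t).
$$
The pointer is non-decreasing and has Lipschitz constant $1+\beta$.
So $v(t)\coloneqq\lambda't-\mu\psi(t)$ is increasing, and we may define
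$$
A'(t)\coloneqq A^1(\psi(t))+A^3(v(t)).
$$
Since $\psi(t)\le\theta(t)$, the server knows $A'(t)$ at time $t$.

We check that the shadow system has the law of the primed model under $\pi'$.
Condition on its service times, its switchover times and the randomisation of $\pi'$.
Between consecutive shadow arrivals, the system and all functions $\psi$ and $v$ evolve deterministically.
At time zero and at each shadow arrival, the distances to the next unread points of the underlying Poisson processes are independent and exponential, by lack of memory.
The next shadow arrival at a heavy station thus has hazard rate $\mu\dot\psi+\dot v=\lambda'$, independently of the other stations.
Hence the $A_i'$ are independent Poisson processes of rates $\lambda_i'$, whatever the values we conditioned on.

\subsubsection{The lag of the pointer}
At a heavy station the lag of the pointer is
\begin{equation}\label{eq:lag}
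\Delta(t)\coloneqq t-\psi(t)=\sup_{0\le s\le t}\big(a(s)-\beta(t-s)\big).
\end{equation}
A large age forces a large workload, which cannot disappear quickly.
This gives the following bound without any assumption on the route.

\begin{lem}\label{lem:lag}
At a heavy station, $\rho_i\E\Delta(t)\le2\E V'(t)+\sigma'^2/\omega$.
\end{lem}
\begin{proof}
Let $W_i$ and $W_{-i}$ be the cumulative shadow work arriving at station~$i$ and at all other stations, respectively.
Put
\begin{align*}
\Xi\coloneqq{}&\sup_{0\le x\le t}\big((\rho_i'-\omega)x-W_i(t-x,t]\big)\\
&+\sup_{0\le x\le t}\big((\rho_0'-\rho_i'-\omega)x-W_{-i}(t-x,t]\big).
\end{align*}
By~\eqref{eq:kingman}, $\E\Xi\le\sigma'^2/(2\omega)$.
Let $s\le t$.
The work arriving at station~$i$ in $(\theta(s),s]$ is still present at time $s$, and so
$$
V'(t)\ge W_i(\theta(s),t]+W_{-i}(s,t]-(t-s).
$$
Using $\rho_i'-\omega\ge\rho_i/2$ and $\omega'\le\omega$, we get
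$$
V'(t)+\Xi\ge(\rho_i'-\omega)a(s)-(\omega'+2\omega)(t-s)\ge\frac{\rho_i}2\big(a(s)-\beta(t-s)\big).
$$
Now take the supremum over $s$, and then expectations.
\end{proof}

\subsubsection{The excess queue lengths}
\paragraph{Light stations.}
Here $Z_i$ is the length of an initially empty M/M/1 queue with load $1/(1+\eta_i)$, so $\E Z_i(t)\le1/\eta_i$.
Since $\rho_i/\omega<6$,
\begin{equation}\label{eq:light}
b_i\E Z_i(t)\le\frac1\eps\Big(b_i+\frac{b_0\rho_i}\omega\Big)\le\frac C\eps\Big(b_i+b_0\log\Big(1+\frac{\rho_i}\omega\Big)\Big).
\end{equation}

\paragraph{Heavy stations.}
Here $\eta=8\delta\beta\le\beta$ with $\delta\coloneqq\eps b_i/(48b_0)$.
Let $M^1,M^2,M^3$ be the compensated versions of $A^1,A^2,A^3$.
With $\nu\coloneqq\lambda'-\mu$ we have $v(t)=\nu t+\mu\Delta(t)$.
Therefore
$$
A(t)-A'(t)=-8\delta\beta\lambda t+L(t)+\xi(t),
$$
where
\begin{align*}
L(t)&\coloneqq M^2(t)-M^3(\nu t),\\
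\xi(t)&\coloneqq M^1(t-\Delta(t),t]-M^3(\nu t,\nu t+\mu\Delta(t)].
\end{align*}
The L\'evy process $L$ is centred, with variance $2\beta\mu+\eta\lambda\le3\beta\lambda$ per unit time.

The lag depends on the arrivals, so we bound $\xi$ uniformly in the lag.
Let $g^1$ and $g^3$ be the functions of Lemma~\ref{lem:poisson} for $M^1(\cdot/\mu)$ and $M^3$, extended to $\mathbb R$.
Then
$$
|\xi(s)|\le2\delta\lambda\Delta(s)+g^1(\mu s)+g^3(\nu s).
$$
Fix $t$ and put
$$
G\coloneqq\sup_{s\le t}\big(g^1(\mu s)-\beta\delta\mu(t-s)\big)+\sup_{s\le t}\big(g^3(\nu s)-\beta\delta\nu(t-s)\big).
$$
We have $\mu+\nu\le2\lambda$, and $\Delta(s)\le\Delta(t)+\beta(t-s)$ by~\eqref{eq:lag}.
Hence, for $0\le s\le t$,
$$
|\xi(s)|\le2\delta\lambda\Delta(t)+G+4\delta\beta\lambda(t-s).
$$
Applying this at $s$ and at $t$ gives
$$
Z(t)\le\sup_{0\le s\le t}\big(L(s,t]-4\delta\beta\lambda(t-s)\big)+4\delta\lambda\Delta(t)+2G .
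$$
The supremum has mean at most $3/(8\delta)$ by~\eqref{eq:kingman}.
Lemma~\ref{lem:poisson} gives $\E G\le C\delta^{-1}\log(2/\beta)$.
Together with Lemma~\ref{lem:lag}, this yields
\begin{equation}\label{eq:heavy}
b_i\E Z_i(t)\le C\eps\frac{b_i}{b_0}\Big(\E V'(t)+\frac{\sigma'^2}\omega\Big)+\frac{Cb_0}\eps\log\Big(1+\frac{\rho_i}\omega\Big).
\end{equation}

\paragraph{Conclusion.}
We sum~\eqref{eq:light} and~\eqref{eq:heavy} over the stations and use~\eqref{eq:Vprime} to obtain
$$
\Big\langle\sum_ib_iZ_i\Big\rangle\le C\eps(\bar V+b_0)+\frac{C\kappa}\eps .
$$
By~\eqref{eq:Z}, $\varphi(Q^\circ)\le\varphi(Q')+\sum_ib_iZ_i$.
Proposition~\ref{prop:extra} and $b_0\le\kappa$ now give
$$
\langle\varphi(Q^\circ)\rangle\le\langle\varphi(Q)\rangle+C\eps(\bar V+\kappa)+\frac{C\kappa}\eps .
$$
By the choice of $\eps$, this is the asserted bound.
The switchovers are those of $\pi'$.
\hfill$\square$

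\subsection{Proof of Theorem~\ref{thm:ws}}\label{sec:ws}
Take a local strategy, and let $t_k\le\infty$ be the time at which it ends its $k$-th visit.
A second server faces the same messages and makes the same sequence of visits with the same switchover times.
It serves whenever its station is non-empty.
It ends its $k$-th visit at the first moment of that visit which is not earlier than $t_k$ and at which the station is empty.
Thus it begins and ends every visit no earlier than the first server.

Suppose that the second server is at an empty station at time $t$, during visit $k$.
It has then served all messages that arrived there by time $t$.
For each $j<k$, it has also served all messages that arrived at the station of visit $j$ by time $t_j$.
If it is told their arrival times, it can reconstruct all observations of the first server up to time $t\wedge t_k$.
So it can carry out its rule, and Lemma~\ref{lem:stamps} turns this rule into a wait-and-see strategy.

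We claim that the second server has done at least as much work as the first at every time $t$.
If it is waiting during visit $k$, then $t<t_k$, so the first server is also in visit $k$.
The claim then follows from the preceding paragraph.
For general $t$, let $s$ be the supremum of the moments in $[0,t]$ at which the second server waits, or $0$ if there is none.
The claim holds at $s$ by continuity.
In $(s,t]$ the second server is idle only during switchovers.
The first server begins each of these no later, and not before $s$.
It is therefore idle for at least as long in $(s,t]$, which proves the claim.

The second server thus has the smaller workload, and~\eqref{eq:work} gives $\bar D^{\ws}=\bar D^{\loc}$.
The bound follows from Theorem~\ref{thm:main} with $\varphi(x)=\sum_ib_ix_i$, applied to nearly optimal strategies $\pi$.
Finally, \eqref{eq:work} implies $\bar D^{\full}\ge\bar V^{\full}\ge\rho_0\min_ib_i/(2\omega)$.
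Together with~\eqref{eq:kappa}, this gives the heavy-traffic statement.
\hfill$\square$

\subsection{Proofs of the lower bounds}
\subsubsection{Preparations}
In the examples all messages have the same length $b$, so that $\rho_0\bar D=b\langle\sum_iQ_i\rangle$.
The \emph{ideal} system is the one with $b=0$, in which service is instantaneous.
By the \emph{idle time} of a visit we mean the preceding switchover time plus the time spent waiting during the visit.

\begin{lem}\label{lem:short}
Fix the arrival rates, and consider a strategy that serves exhaustively and returns to each station within five visits.
Suppose that its route and idle times are determined by the switchover times and by the arrivals during switchovers.
Suppose also that the idle times are at least $1$ and bounded in $L^2$.
Then, as $b\to0$, $\langle\sum_iQ_i\rangle$ exceeds its value in the ideal system by at most $o(1)$.
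\end{lem}
\begin{proof}
Couple the two systems so that they have the same arrivals during idle time.
Let $B_k$ be the time spent serving in visit $k$.
Let $m_k$ count all arrivals during visits $k-4,\dots,k$ and the switchovers preceding them.
Then $B_k\le bm_k$, and Wald's identities give $\|m_k\|_2=O(1+\max_{j\le k}\|B_j\|_2)$.
These norms are finite because busy periods have finite second moments.
Hence $\|B_k\|_2=O(b)$ and $\|m_k\|_2=O(1)$, uniformly in $k$.

The additional cost of visit $k$ has two parts.
One is at most $B_km_k$.
The other is at most the idle time of the visit times the number of arrivals during the service periods of the last five visits.
By the Cauchy--Schwarz inequality, their sum has mean $O(\sqrt b)$.
At most $T+1$ visits contribute to $[0,T]$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:sharp}}
All switchover times equal $1$.

\paragraph{Part (a).}
Let $\lambda_i=nw_i$ with $n\ge1$ and $w=(5,5,5,3)$.
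Put $k=(3,3,3,4)$, so that $w_ik_i(k_i+1)=60$ for all $i$.

We first bound the cost of local strategies.
A completed absence from station~$i$ has length $I=m+y$, where $m$ is an integer and $y$ is the time spent at other stations.
We have $(I-k_i)(I-k_i-1)\ge-y$.
This is clear unless $k_i<I<k_i+1$, and in that case $y\ge I-k_i$.
Hence
\begin{equation}\label{eq:minorant}
w_iI^2\ge w_i(2k_i+1)I-60-w_iy .
\end{equation}
For an absence cut off at time $T$, the same holds up to a constant.
Let $F_i$ be the time spent at station~$i$ in $[0,T]$, and put $F\coloneqq\sum_iF_i$.
There are at most $T-F+4$ absences in total.
Summing~\eqref{eq:minorant} over them gives
\begin{align*}
2\int_0^T\sum_iw_ia_i(t)\diff t&\ge\sum_iw_i\big((2k_i+1)(T-F_i)-(F-F_i)\big)-60(T-F)-C\\
&=72T+12(F_1+F_2+F_3)+18F_4-C .
\end{align*}
By Lemma~\ref{lem:stamps}, every local strategy has $\langle\sum_iQ_i\rangle\ge36n$.

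Now consider the following full-information strategy in the ideal system.
It never waits, and it visits stations $1,2,3$ cyclically, with visits to station~$4$ inserted.
Let $X$ be the number of arrivals at station~$4$ during the three switchovers after the server leaves it.
This variable is Poisson with mean $9n$.
If $X\ge9n$, the server returns to station~$4$ next.
Otherwise it makes one more visit first.

Every absence from station~$i$ then has length $k_i$ or $k_i+1$, so~\eqref{eq:minorant} holds with equality and $y=0$.
Therefore $\sum_i\lambda_ia_i$ has time average $36n$.
The route is independent of the arrivals at stations $1,2,3$, so $\E Q_i=\lambda_i\E a_i$ for these stations.
At station~$4$, the expected integral of $Q_4-\lambda_4a_4$ over one absence is
$$
\E\big[(X-9n)(I-3)\big]=-\tfrac12\E|X-9n|\le-\tfrac34\sqrt n .
$$
Here we used that a Poisson variable with mean $m\ge1$ has mean absolute deviation at least $m^{3/2}/\sqrt{m+3m^2}\ge\sqrt m/2$, by H\"older's inequality.
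These absences are i.i.d.\ and have length at most $5$.
The ideal cost is thus at most $36n-\frac3{20}\sqrt n$.

By Lemma~\ref{lem:short}, all sufficiently small $b$ satisfy
$$
\rho_0(\bar D^{\loc}-\bar D^{\full})\ge b\sqrt n/10,\qquad\bar V^{\full}\le37nb,\qquad\kappa\le8b .
$$
This proves the inequality in the theorem.
Since $\rho_0\bar D^{\loc}\ge36nb$, Theorem~\ref{thm:ws} shows that $\bar V^{\full}/\kappa\to\infty$ as $n\to\infty$.

\paragraph{Part (b).}
Let $\lambda_i=1/(2N)$ for all $i$, and let $b=\frac12$.
A full-information server can treat all messages in their overall order of arrival, using at most time $1+b$ for each.
Comparison with an M/D/1 queue of load $\frac34$ gives $\langle\sum_iQ_i\rangle\le2$ and $\bar V^{\full}\le3b$.

Under any strategy, the $j$-th smallest age at a time $t\ge N$ is at least $j-1$.
By Lemma~\ref{lem:stamps}, local strategies have $\langle\sum_iQ_i\rangle\ge(N-1)/4$.
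Since $Nb\le\kappa\le2Nb$, the assertion follows for large $N$.
\hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:memory}}
Let $S_k$ be the duration of visit $k$, let $R_k$ be the preceding switchover time, and put $X_k\coloneqq R_k+S_k$.
The absence that ends with visit $k+1$ has length $I_{k+1}=X_k+R_{k+1}$, where the two summands are independent.
Let $\alpha\in(\frac32,2)$ solve $\alpha^2/2=1+e^{-\alpha}$, and put
$$
\gamma\coloneqq\alpha+1,\qquad e_k\coloneqq\E\big(S_k-(\alpha-R_k)^+\big)^2 .
$$
Since $\E((R_k-\alpha)^+)^2=2e^{-\alpha}$, we have
\begin{equation}\label{eq:excess}
\E\big[\tfrac12I_{k+1}^2-\gamma X_k\big]=\tfrac12\E\big[(X_k-\alpha)^2-((R_k-\alpha)^+)^2\big]\ge\tfrac12e_k .
\end{equation}
The left-hand side vanishes if $S_k=(\alpha-R_k)^+$.
Consider the wait-and-see strategy that waits for a total time $(\alpha-R_k)^+$ in visit $k$.
It has $\langle Q_1+Q_2\rangle=n\gamma$ in the ideal system.
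By Lemma~\ref{lem:short}, $\rho_0\bar D^{\ws}\le b(n\gamma+o(1))$ as $b\to0$.

Now take a memoryless strategy in steady state, and consider two consecutive visits, labelled $1$ and $2$.
If $e_1$ or $e_2$ is infinite, then so is the mean age, and hence the delay.
Otherwise, \eqref{eq:excess} and $\E X_k\le3+\sqrt{e_k}$ show that the time average of $a_1+a_2$ is at least
$$
\gamma+\frac{e_1+e_2}{2(6+\sqrt{e_1}+\sqrt{e_2})}.
$$
By Lemma~\ref{lem:stamps}, it remains to bound $e_1+e_2$ from below by a positive universal constant.

We have $|X_1-\max(R_1,\alpha)|\le\frac18$ except with probability $64e_1$.
So there are universal constants $c_1,c_2>0$ such that, if $e_1\le c_1$, the variable $X_1$ lies in each of the intervals
$$
K_1\coloneqq[\alpha-\tfrac18,\alpha+\tfrac18],\qquad K_2\coloneqq[\alpha+\tfrac38,\alpha+\tfrac78]
$$
with probability at least $c_2$.
Given $X_1$ and $R_2$, the number of messages found in visit~$2$ is Poisson with mean $nI_2$.
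Because the strategy is memoryless, the conditional law of $S_2$ given $(X_1,R_2)$ is therefore a kernel $\Pi(I_2,\cdot)$.

Let $z\in[\alpha+1,\alpha+\frac54]$ and $x\in K_1\cup K_2$.
Then $z-x\in(0,\alpha)$, and the density of $R_2$ at this point is at least $e^{-2}$.
Hence
$$
e_2\ge e^{-2}\int_{\alpha+1}^{\alpha+5/4}\!\int\E\big[(s-\alpha+z-X_1)^2;\,X_1\in K_1\cup K_2\big]\,\Pi(z,\mathrm ds)\diff z .
$$
Every real number has distance at least $\frac18$ from one of the two intervals.
Thus $e_1\le c_1$ implies $e_2\ge e^{-2}c_2/256$, which completes the proof.
\hfill$\square$

\end{document}
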